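# Understanding Stale Losses in Joint Supervised Fine-Tuning and Preference Learning: Tight Rates for Full-Batch MAXRIGHT with a Constant Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Fernando et al. (2024) propose MAXRIGHT, which trains whichever of the supervised fine-tuning (SFT) and direct preference optimization (DPO) losses has the larger weighted optimality gap. To save memory, their implementation evaluates both losses only every $k$ steps and otherwise compares stale values. They prove no rate for it.

We determine the worst-case cost of this staleness. Our setting has linear softmax policies with bounded features, full-batch losses and gradients, unconstrained parameters, and the best constant step size up to the inverse smoothness constant. After $T$ steps, with $k$ dividing $T$, the min-max optimality gap is

- $\Theta(\sqrt{k/T})$ at the last iterate,
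- $\Theta(T^{-1/2}+(k/T)^{2/3})$ at the best checkpoint,
- $\Theta((k/T)^{2/3})$ at the best convex combination of checkpoints.

The best checkpoint therefore keeps the rate $T^{-1/2}$ exactly when $k=O(T^{1/4})$. The lower bounds use two-dimensional problems on which MAXRIGHT locks into repeated sequential training. We also show that linear step-size decay achieves $O((k/T)^{2/3})$ at the last iterate. We do not prove a matching lower bound for that schedule.

## 1 Introduction

Post-training a language model usually involves two objectives, one for demonstrations and one for preferences. When they are trained in turn, the second can undo the first. Fernando et al. (2024) make this precise for softmax policies, and show that sequential DPO and SFT can leave a constant optimality gap.

They propose two joint methods. ALRIGHT picks an objective at random, and they prove an $O(\log T/\sqrt T)$ bound for a weighted sum of the losses. MAXRIGHT picks the objective that is currently worse. It comes closest to the ideal point in their experiments, but has no convergence theorem.

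The version of MAXRIGHT in those experiments refreshes both losses only every $k$ steps. In between, it cannot see the idle objective being forgotten. Their ablation finds good trade-offs for small $k$ and large oscillations for $k=1000$. This raises the question of how large $k$ can be.

The standard analysis treats the selected gradient as an approximate subgradient of the maximum of the two gaps. For fixed weights this gives $O(\sqrt{k/T})$, as if $k$ stale steps were worth one fresh step. We show that this is the right answer for the last iterate and the wrong answer for the trajectory.

**Our contributions.** All results use full-batch evaluations and unconstrained parameters.

**C1) Lower bounds for stale selection.** For every $k$ and every constant step size up to the inverse smoothness constant, we construct softmax problems on which MAXRIGHT forever alternates $k$ DPO steps with $k$ SFT steps. The whole convex hull of this cycle stays away from the optimum, so neither selecting nor averaging checkpoints removes the error (Theorem 3.2).

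**C2) Matching upper bounds.** For any two smooth Lipschitz convex objectives and step size $\alpha$, staleness adds only $O((k\alpha)^2)$ to the error of the best checkpoint (Theorem 4.1). This holds even though the maximum of the objectives is not smooth. It gives the following worst-case rates for softmax policies (Corollary 4.3).

| Output | Rate with the best constant step size |
|---|---|
| Last iterate | $\Theta(\sqrt{k/T})$ |
| Best checkpoint | $\Theta(T^{-1/2}+(k/T)^{2/3})$ |
| Best convex combination of checkpoints | $\Theta((k/T)^{2/3})$ |

**C3) A faster last iterate.** Linear step-size decay brings the last iterate to $O((k/T)^{2/3})$ with no extra evaluations (Theorem 4.2). For $k=o(T^{1/4})$, this beats the worst-case last iterate of every constant step size in the above range, even with a refresh at every step.

**Technical challenges.** A stale decision has a first-order cost, because the method keeps training one objective while the other rises. The upper bound has to show that the return trip repays this cost, although its length depends on the trajectory. We do so by treating each short round trip as one approximate proximal step.

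The lower bound has the opposite difficulty, since a symmetric oscillation can pass through the optimum. We need an exact cycle of the stale rule that is off-center and also misaligned with the Pareto set.

## 2 Preliminaries

*Model.* The policy is $\pi_\theta(y\mid x)\propto\exp(\theta^\top\phi_{y,x})$, with $\theta\in\mathbb R^d$ and finitely many responses. The reference policy has a fixed parameter $\theta_{\rm ref}$. Write $\ell(z)=\log(1+e^z)$.

*DPO.* With regularization constant $\beta=1$, the objective $f_1=f_{\rm DPO}$ is the average over preference triples of
$$\ell\big((\theta-\theta_{\rm ref})^\top(\phi_{y_\ell,x}-\phi_{y_w,x})\big),$$
where $y_w$ is the chosen response and $y_\ell$ the rejected one.

*SFT.* The objective $f_2=f_{\rm SFT}$ is the average of $-\log\pi_\theta(y\mid x)$ over demonstrations.

*Performance metric and trade-off.* Let $f_i^*=\inf f_i$. For $\lambda\in(0,1)$, put $\lambda_1=\lambda$ and $\lambda_2=1-\lambda$. MAXRIGHT aims to minimize
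$$F=\max\{\bar f_1,\bar f_2\},\qquad \bar f_i=\lambda_i(f_i-f_i^*).$$
With $F^*=\min F$, the errors of a run $\theta_0,\dots,\theta_T$ are
$$E_{\rm last}=F(\theta_T)-F^*,\qquad E_{\rm best}=\min_tF(\theta_t)-F^*,$$
$$E_{\rm merge}=\min_{\theta\in\operatorname{conv}\{\theta_0,\dots,\theta_T\}}F(\theta)-F^*.$$
Thus $E_{\rm merge}\le E_{\rm best}\le E_{\rm last}$. The two smaller errors describe what the trajectory contains, and we do not charge for finding the minimizing point.

## 3 MAXRIGHT with Stale Losses

### 3.1 Suboptimality of stale selection

The method below is Algorithm 3 of Fernando et al. (2024) with full batches and no projection. We count steps from $0$ rather than $1$, so that every *window* between refreshes has $k$ steps. Throughout, $T=Nk$ for an integer $N\ge1$.

> **Algorithm 1: Memory-efficient MAXRIGHT.** For $t=0,\dots,T-1$:
>
> 1. If $k$ divides $t$, store $m_i=\bar f_i(\theta_t)$ for both $i$.
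> 2. Choose $i_t\in\arg\max_i m_i$.
> 3. Store $m_{i_t}=\bar f_{i_t}(\theta_t)$.
> 4. Set $\theta_{t+1}=\theta_t-\alpha_t\nabla f_{i_t}(\theta_t)$.

*A toy illustration.* Suppose the gaps are locally $v+x$ and $v-x$, and each step moves $x$ by $\alpha$. A refresh at $x=k\alpha/2$ stores the value $v-k\alpha/2$ for the second objective. The method then spends the whole window bringing the first objective down to that value. It arrives at $-k\alpha/2$, and the next window reverses the trip.

Here the error at each refresh is of order $k\alpha$, yet the path crosses the optimum. In two dimensions, the path can miss the optimum as well.

### 3.2 Theoretical analysis of suboptimality

**Assumption 3.1 (Bounded features and initial distance).** All features have norm at most $1$. The function $F$ has a minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le D$, where $D\ge2$ is a fixed constant.

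Both losses are then convex, $2$-Lipschitz and $1$-smooth (Appendix A.1). Let $W_{\rm last}$, $W_{\rm best}$ and $W_{\rm merge}$ be the suprema of the three errors over all problems satisfying Assumption 3.1, including the choice of $\lambda$ and of tie-breaking.

**Theorem 3.2 (Lower bound for stale selection).** There is an absolute constant $c>0$ such that, for every $k$ dividing $T$ and every constant step size $\alpha\in(0,1]$, Algorithm 1 satisfies
$$
\begin{aligned}
W_{\rm merge}&\ge c\min\Big\{1,\ \frac1{\alpha T}+(k\alpha)^2\Big\},\\
W_{\rm best}&\ge c\min\Big\{1,\ \frac1{\alpha T}+\alpha+(k\alpha)^2\Big\},\\
W_{\rm last}&\ge c\min\Big\{1,\ \frac1{\alpha T}+k\alpha\Big\}.
\end{aligned}
$$
The examples have dimension at most two and $\lambda\in[1/4,1/2]$.

The proof is in Appendix A.2.

**Remark 3.3.** When $k\alpha\le1$, each dataset in our examples has a single element. In that range the lower bounds also hold when losses and gradients are computed from one sampled example.

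## 4 Convergence Guarantees for MAXRIGHT

The two theorems in this section do not need the softmax form. Assume that:

- $f_1,f_2:\mathbb R^d\to\mathbb R$ are convex, bounded below, $M$-Lipschitz and $L$-smooth;
- $F$ has a minimizer within distance $D$ of $\theta_0$.

Both theorems hold for every $\lambda\in(0,1)$, and their hidden constants are absolute. The proofs are in Appendix A.3.

### 4.1 Constant and decaying step sizes

**Theorem 4.1 (Upper bound for a constant step size).** Run Algorithm 1 with $\alpha_t=\alpha\le1/L$. Put $\rho=k\alpha M$ and
$$B=\frac{D^2+\rho^2}{2\alpha T}+\frac32L\rho^2 .$$
Then $E_{\rm merge}\le B$, and a convex combination of two consecutive iterates satisfies this bound. Moreover,
$$E_{\rm best}\le B+\frac{\alpha M^2}2,\qquad
E_{\rm last}=O\Big(\frac{D^2}{\alpha T}+k\alpha M^2+L\rho^2\log(2N)\Big).$$

Decaying the step size shrinks the oscillation that causes the term $k\alpha M^2$.

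**Theorem 4.2 (Upper bound for linear decay).** Run Algorithm 1 with $\alpha_t=\alpha(1-t/T)$, where $\alpha\le1/L$. Then
$$E_{\rm last}=O\Big(\frac{D^2}{\alpha T}+L(k\alpha M)^2+k\alpha M^2\,\frac{\log(2N)}N\Big).$$
Under Assumption 3.1, the choice $\alpha=k^{-2/3}T^{-1/3}$ gives $E_{\rm last}=O(D^2(k/T)^{2/3})$.

### 4.2 Tight dependence on the refresh period

**Corollary 4.3.** Under Assumption 3.1, with infima over constant step sizes $\alpha\in(0,1]$,
$$\inf_\alpha W_{\rm last}=\Theta\big(\sqrt{k/T}\big),\qquad
\inf_\alpha W_{\rm best}=\Theta\big(T^{-1/2}+(k/T)^{2/3}\big),$$
$$\inf_\alpha W_{\rm merge}=\Theta\big((k/T)^{2/3}\big).$$
The constants depend only on $D$.

*Proof.* For the lower bounds, minimize the expressions in Theorem 3.2 over $\alpha$. For the upper bounds, apply Theorem 4.1 with the respective step sizes
$$(kT)^{-1/2},\qquad \min\{T^{-1/2},\,k^{-2/3}T^{-1/3}\},\qquad k^{-2/3}T^{-1/3}.\qquad\blacksquare$$

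**Remark 4.4.** Fernando et al. analyze ALRIGHT with a step size of order $T^{-1/2}$. For $\alpha=T^{-1/2}$, our theorems and the trivial bound $E_{\rm best}\le2D$ give
$$W_{\rm best}=\Theta\big(\min\{1,\ T^{-1/2}+k^2/T\}\big).$$
Staleness starts to affect this rate at $k\asymp T^{1/4}$. At $k\asymp\sqrt T$ it causes a constant gap, as sequential training does.

**Remark 4.5.** The bound on $E_{\rm merge}$ needs exactly two objectives. Take the three losses $\ell(x),\ell(-x),\ell(y)$, with equal weights and $k=1$. Let $x_0\asymp\alpha$ solve $2x_0=\alpha\ell'(x_0)$, and start at $(x_0,x_0/2)$. Then $x$ alternates between $\pm x_0$ and the third loss is never selected. Every convex combination of iterates has gap $\Omega(\alpha)$, however large $T$ is.

## 5 Related Work

**Joint SFT and DPO.** The algorithm and the softmax setting come from Fernando et al. (2024). Their theorem for ALRIGHT allows sampled gradients and concerns a weighted sum, so its metric and noise model differ from ours. Tran and Vicente (2026) analyze alternation with a prescribed number of steps per objective. We know of no earlier tight analysis of selection by stale losses.

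**Subgradient and switching methods.** For $k=1$ and equal weights, MAXRIGHT is the subgradient method on a maximum of two functions, whose standard guarantee is $O(T^{-1/2})$. Upadhyay et al. (2025) prove that rate for the related switching gradient method with a smooth objective and constraint, and argue that smoothness may not improve it. Methods that combine both gradients and use momentum can reach $O(T^{-2})$ (Nesterov, 2004, Section 2.3). Our lower bounds concern Algorithm 1 and not such methods.

**Delays.** For stochastic gradients of a smooth objective, Agarwal and Duchi (2011) show that delays up to roughly $T^{1/4}$ are harmless. Stich and Karimireddy (2020) extend the range to $\sqrt T$. In MAXRIGHT the gradients are current, the selection is stale, and $F$ is not smooth. Corollary 4.3 shows that $T^{1/4}$ is the true threshold for its best checkpoint.

**Proof techniques.** Comparing a block of gradient steps with the block's endpoint is familiar from shuffling methods, where it also produces the exponent $2/3$ (Mishchenko et al., 2020). Those blocks are fixed epochs, whereas ours are determined by crossings of a loss level. Our passage to the last iterate adapts the suffix comparisons of Shamir and Zhang (2013) and Jain et al. (2019). Zamani and Glineur (2023) show that linear decay gives the optimal last-iterate rate for general nonsmooth convex problems.

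## 6 Discussion

With a constant step size, stale selection causes two errors. The oscillation has size $k\alpha$ and is removed by interpolating checkpoints. The displacement of the whole cycle costs $(k\alpha)^2$ and survives every convex combination of checkpoints.

Two questions remain open. Our lower bounds use a constant step size and periodic refreshes, so irregular schedules or random refresh times might improve the dependence on $k$. Our upper bounds do not cover minibatch noise or projection.

## A Proofs for Theoretical Results

### A.1 Basic claims on the problem setup

**Regularity.** An SFT gradient is the difference between a mean feature and a target feature, and its Hessian is a feature covariance. A DPO loss is $\ell$ composed with an affine map of slope at most $2$, where $0\le\ell'\le1$ and $0\le\ell''\le1/4$. Under Assumption 3.1, both objectives are therefore convex with $M=2$ and $L=1$.

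**Realizing logistic losses.** A preference pair with feature difference $b$ has loss $\ell(\langle b,\theta-\theta_{\rm ref}\rangle)$.

For SFT, index the responses by subsets $S\subseteq\{1,\dots,n\}$. Give $S$ the feature $\sum_{j\in S}b_j$, and let the target be the empty set. This single example has loss $\sum_j\ell(\langle b_j,\theta\rangle)$.

We will use the even convex function
$$\psi(w)=\ell(w)+\ell(-w)-2\log2=2\log\cosh(w/2),\qquad \psi'(w)=\tanh(w/2).$$

**Lemma A.1 (Standard inequalities).** Let $f$ be convex and $L$-smooth. For all $x,y,u$,
$$\langle\nabla f(x),y-u\rangle\ge f(y)-f(u)-\tfrac L2\|y-x\|^2.\tag{1}$$
Along a finite run of gradient descent with step sizes at most $1/L$, both $f$ and the distance to the final point are non-increasing.

*Proof.* Add the smoothness inequality for $(x,y)$ to the convexity inequality for $(x,u)$. This gives (1). For $y=x-\alpha\nabla f(x)$ with $\alpha\le1/L$, it follows that
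$$
\begin{aligned}
\|y-u\|^2&=\|x-u\|^2-2\alpha\langle\nabla f(x),y-u\rangle-\|y-x\|^2\\
&\le\|x-u\|^2-2\alpha\big(f(y)-f(u)\big).
\end{aligned}
$$
Taking $u=x$ shows descent. Taking $u$ to be the final point then gives the claim about distances. ∎

### A.2 Proof of Theorem 3.2

Let $P_i$ be the map that performs $k$ gradient steps of size $\alpha$ on $f_i$. A *cycle* is a sequence $\theta_0,\dots,\theta_{2k}=\theta_0$ made of $k$ steps on $f_1$ followed by $k$ steps on $f_2$.

**Lemma A.2 (Locking).** Suppose a cycle satisfies
$$\bar f_1(\theta_{k-1})>\bar f_2(\theta_0),\qquad \bar f_2(\theta_{2k-1})>\bar f_1(\theta_k).\tag{2}$$
Then Algorithm 1, started at $\theta_0$, repeats this cycle forever.

*Proof.* As long as the first window trains $f_1$, we have $m_2=\bar f_2(\theta_0)$. By descent, we also have $m_1\ge\bar f_1(\theta_{k-1})$. So (2) forces all $k$ steps of the window to train $f_1$.

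The second window is symmetric. The refresh at time $2k$ then restores the initial state. ∎

We now give three examples. All constants below are absolute.

#### Example 1: slow progress

Let $d=1$, $\lambda=1/2$, $\theta_0=1$ and $\kappa^2=\min\{1,1/(\alpha T)\}$. Use a preference pair with equal features, so that $\bar f_1=0$, and let $f_2-f_2^*=\psi(\kappa\theta)$. The minimizer of $F$ is $0$.

Every step multiplies $\theta$ by a number in $[1-\alpha\kappa^2/2,\,1]$. All iterates therefore lie in $[1/2,1]$, and
$$E_{\rm merge}\ge\tfrac12\psi(\kappa/2)\ge c\min\{1,1/(\alpha T)\}.\tag{3}$$

#### Example 2: long windows

We show that $E_{\rm merge}\ge c$ whenever $k\alpha\ge\eta_1$, for a sufficiently large constant $\eta_1>1$.

Take $\lambda=1/2$ and the orthonormal frames
$$e_1=(1,0),\quad n_1=(0,1),\qquad e_2=\big(\tfrac12,\tfrac{\sqrt3}2\big),\quad n_2=\big(\tfrac{\sqrt3}2,-\tfrac12\big).$$
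Set
$$f_i(\theta)-f_i^*=\tfrac14\Big[\psi\big(\langle n_i,\theta-e_i\rangle\big)+\psi\big(\tfrac1{12}\langle e_i,\theta-e_i\rangle\big)\Big].$$
Each $f_i$ is an average of four logistic losses centered at $e_i$. To realize them, place the parameter origin at $e_2$ and $\theta_{\rm ref}$ at $e_1$. The reflection $R$ that exchanges $e_1$ and $e_2$ also exchanges the objectives.

*The cycle.* Let $U$ be the closed ball of radius $1/10$ around $e_2$. Gradient descent on $f_1$ acts separately on the two coordinates of $\theta-e_1$. Starting from $U$, each step multiplies each coordinate by a number in $[7/8,\,1-c\alpha]$. Hence $P_1(U)\subseteq R(U)$ once $k\alpha\ge\eta_1$.

By Brouwer's theorem, $RP_1$ has a fixed point $\theta_0\in U$. Then $\theta_k=R\theta_0$ and $P_2(\theta_k)=\theta_0$, so we have a cycle with $\bar f_1(\theta_k)=\bar f_2(\theta_0)$. Every step strictly decreases the trained objective, because its minimizer is never reached. Thus (2) holds.

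*The gap.* In the first half of the cycle, $\langle e_1,\theta\rangle\ge0.4$ and $\langle n_1,\theta\rangle\ge0$. This gives $\langle e_1+e_2,\theta\rangle\ge0.6$. By symmetry and convexity, the last inequality holds on the convex hull of the cycle. Hence $\|\theta\|\ge1/3$ on that hull.

Since $\langle n_1,n_2\rangle=-1/2$, we have $\max_i|\langle n_i,\theta\rangle|\ge\|\theta\|/2$. Therefore
$$F(\theta)\ge\tfrac18\psi(1/6)\quad\text{whenever }\|\theta\|\ge1/3,\qquad F(0)=\tfrac18\psi(1/12).$$
This proves $E_{\rm merge}\ge c$. It also places a minimizer in the ball of radius $1/3$, so $\|\theta_0-\theta^*\|<2$.

#### Example 3: short windows

Suppose $k\alpha<\eta_1$. Let $\eta_0$ be a sufficiently small constant, chosen after $\eta_1$, and put
$$\kappa=\min\Big\{\frac13,\sqrt{\frac{\eta_0}{k\alpha}}\Big\},\qquad h=\kappa^2\alpha,\qquad \eta=kh\le\eta_0.$$
In the coordinates $z=(x,y)=\kappa\theta$, the algorithm takes gradient steps of size $h$. Define
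$$f_1=\ell(2x/3+\log3),\qquad f_2=\ell(-x)+\ell(x+y)+\ell(-x-y).$$
By Appendix A.1, each is the loss of one example whose features have norm at most $\sqrt5\,\kappa<1$. We have $f_1^*=0$ and $f_2-f_2^*=\ell(-x)+\psi(x+y)$.

At the origin:

- the unweighted gaps are $2\log2$ and $\log2$;
- the gradients are $(1/2,0)$ and $(-1/2,0)$;
- the Hessian $H$ of $f_1+f_2$ is positive definite.

All $O(\cdot)$ estimates below are uniform in $k$.

*Step 1: a cycle exists.* The $2k$ steps of $P=P_2P_1$ move a point by $O(\eta)$. Multiplying their Jacobians gives
$$\nabla P(z)=I-\eta H+O(\eta\|z\|+\eta^2).$$
So $P$ is $(1-c\eta)$-Lipschitz on a fixed small ball around $0$. Since the gradients at $0$ cancel, $P(0)=O(\eta^2)$. Thus $P$ maps a ball of radius $O(\eta)$ into itself and has a fixed point there. This gives a cycle $z_t=(x_t,y_t)=O(\eta)$.

*Step 2: the shape of the cycle.* Each DPO step lowers $x$ by $h(1/2+O(\eta))$ and leaves $y$ fixed. Each SFT step raises $x$ by $h(1/2+O(\eta))$ and changes $y$ by $-h\psi'(x+y)=O(h\eta)$. Hence
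$$x_{k+j}=x_k+\tfrac12jh+O(\eta^2)\quad(0\le j\le k),\qquad y_t=y_0+O(\eta^2).\tag{4}$$
In particular, $x_0=x_{2k}=x_k+\eta/2+O(\eta^2)$.

Periodicity of $y$ gives $\sum_{j=0}^{k-1}\psi'(x_{k+j}+y_{k+j})=0$. Using $\psi'(w)=w/2+O(|w|^3)$ and (4), we get
$$x_k+y_0=-\tfrac14(\eta-h)+O(\eta^2).$$
Every point $(x,y)$ in the convex hull $K$ of the cycle therefore satisfies
$$x+y=x-x_k-\tfrac14(\eta-h)+O(\eta^2).\tag{5}$$

*Step 3: weights that lock the cycle.* The cycle does not depend on $\lambda$. Let $\lambda_0$ be the weight for which $\bar f_1(z_k)=\bar f_2(z_0)$ exactly. The gaps at the origin give $\lambda_0=1/3+O(\eta)$.

Consider any $\lambda$ with $|\lambda-\lambda_0|\le h/100$. The two unweighted gaps sum to less than $3$, so
$$|\bar f_1(z_k)-\bar f_2(z_0)|\le0.03h.\tag{6}$$
A step on $f_i$ lowers $\bar f_i$ by $\lambda_ih(1/4+O(\eta))\ge h/20$. Thus (2) holds, and Algorithm 1 follows the cycle for every such $\lambda$.

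*Step 4: the optimum.* Let $\xi=\xi(\lambda)$ solve
$$\lambda\,\ell(2\xi/3+\log3)=(1-\lambda)\,\ell(-\xi).$$
The left side increases in $\xi$, the right side decreases, and $\psi\ge0$. Hence $(\xi,-\xi)$ minimizes $F$.

The function $\xi(\lambda)$ is smooth, with $\xi(1/3)=0$ and $\xi'(1/3)\ne0$. So $\xi=O(\eta)$ and
$$\|\theta_0-\theta^*\|=O(\eta/\kappa)=O(\sqrt{\eta\,k\alpha})=O(\sqrt{\eta_0\eta_1}).$$
This is at most $2$ for small $\eta_0$.

On $K$ we have
$$
\begin{aligned}
\bar f_1-F^*&=\big(\tfrac16+O(\eta)\big)(x-\xi),\\
\bar f_2-F^*&=-\big(\tfrac13+O(\eta)\big)(x-\xi)+(1-\lambda)\psi(x+y).
\end{aligned}\tag{7}
$$
It follows that
$$F-F^*\ge c\big(|x-\xi|+(x+y)^2\big)\quad\text{on }K.\tag{8}$$
For $x\le\xi$, this comes from the second line of (7). For $x>\xi$, average the two lines with weights $3/4$ and $1/4$.

By (4) and (7),
$$\bar f_1(z_k)-\bar f_2(z_0)=\tfrac12(x_k-\xi)+\tfrac16\eta+O(\eta^2).$$
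Together with (6), this yields
$$|\xi-x_k-\eta/3|\le0.06h+O(\eta^2).\tag{9}$$

*Step 5: the three errors.* Equations (5) and (9) imply
$$x+y\ge x-\xi+\eta/12-O(\eta^2)\quad\text{on }K.$$
So every point of $K$ has $|x-\xi|\ge\eta/48$ or $x+y\ge\eta/24$. By (8), $E_{\rm merge}\ge c\eta^2$.

Since $k$ divides $T$, the last iterate is $z_0$ or $z_k$. By (4), (9) and $h\le\eta$, both satisfy $|x-\xi|\ge\eta/10$. Hence $E_{\rm last}\ge c\eta$.

Finally, as $\lambda$ ranges over the interval in Step 3, $\xi$ covers an interval of length at least $ch$. In each half of the cycle, the values $x_t$ are at least $h/3$ apart. We can therefore choose $\lambda$ so that $|x_t-\xi|\ge c'h$ for all $t$. Then (8) gives $E_{\rm best}\ge c''h$. Since $E_{\rm best}\ge E_{\rm merge}$, we obtain $E_{\rm best}\ge c(h+\eta^2)$.

#### Combining the examples

There are three cases.

- If $k\alpha\ge\eta_1$, Example 2 bounds all three errors below by a constant.
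- If $k\alpha<\eta_1$ and $\kappa<1/3$, Example 3 does the same, because $\eta=\eta_0$.
- Otherwise, Example 3 applies with $h=\alpha/9$ and $\eta=k\alpha/9$.

For each error, take the larger of the resulting bound and (3). This proves the theorem. ∎

### A.3 Proofs of Theorems 4.1 and 4.2

Let $\theta(s)$, for $s\in[0,T]$, interpolate the iterates linearly. For an interval $I$, let $\tau(I)=\int_I\alpha_{\lfloor s\rfloor}\,ds$ be the total step size spent in $I$.

**Lemma A.3 (Progress above a level).** Let $p\le q$ be multiples of $k$. Suppose $\alpha_t\le\alpha\le1/L$ for $p\le t<q$, and put $\rho=k\alpha M$. Suppose also that $F(\theta(s))\ge V\ge F(u)$ for all $s\in[p,q]$. Then, with $\varepsilon=V-F(u)$,
$$\|\theta_q-u\|^2\le\|\theta_p-u\|^2-\tau([p,q])\,(2\varepsilon-3L\rho^2)+\rho^2.\tag{10}$$

*Proof.* Write $d(s)=\|\theta(s)-u\|^2$. Any two points of the path in one window are within $\rho$ of each other.

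Call objective $i$ *high* at $x$ if $\bar f_i(x)\ge V$, and *low* otherwise. A high objective satisfies
$$f_i(x)-f_i(u)\ge\varepsilon/\lambda_i\ge\varepsilon.$$
Suppose the objective being trained at a non-integer time $s$ is high at $\theta(s)$. Then (1), with $x=\theta_{\lfloor s\rfloor}$ and $y=\theta(s)$, gives
$$d'(s)\le-\alpha_{\lfloor s\rfloor}(2\varepsilon-L\rho^2).\tag{11}$$

An *excursion* is a connected component of the set of times in $[p,q]$ at which some objective is low. The two objectives are never low together, so the same one is low throughout an excursion. There are finitely many excursions, because each $\bar f_i$ is convex along each segment. Outside the excursions, (11) applies.

After a refresh inside an excursion, the algorithm trains only the high objective until the excursion ends. Indeed, from that refresh onward, one stored value is at least $V$ and the other is below $V$. In particular, (11) applies throughout an excursion that contains $p$.

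Consider any other excursion, with endpoints $a<b$, and put $\tau=\tau([a,b])$. Both objectives are high at $\theta(a)$. Let $r$ be the smaller of $b$ and the first refresh time greater than $a$. The part $[a,r]$ lies in one window, and the part $[r,b]$ trains only the high objective. We prove two estimates.

*A bound for every such excursion.* Let $\Delta_0=\theta(a)-\theta(r)$. Apply (1) with $y=\theta(a)$ to each gradient used on $[a,r]$. This gives
$$
\begin{aligned}
d(r)-d(a)&=-2\langle\Delta_0,\theta(a)-u\rangle+\|\Delta_0\|^2\\
&\le-\tau([a,r])(2\varepsilon-L\rho^2)+\rho^2.
\end{aligned}
$$
Adding the integral of (11) over $[r,b]$ yields
$$d(b)-d(a)\le-\tau(2\varepsilon-L\rho^2)+\rho^2.\tag{12}$$

*A sharper bound when $b<q$ and $\tau\le1/(2L)$.* Now both objectives are high at $\theta(b)$ as well. Let $\Delta=\theta(a)-\theta(b)$.

Every point at which the excursion evaluates a gradient is within $\|\Delta\|+\rho$ of $\theta(b)$. For gradients used on $[a,r]$, this holds because their evaluation points are within $\rho$ of $\theta(a)$. On $[r,b]$, the path is gradient descent on one function, possibly with a shortened final step. By Lemma A.1, its iterates are within $\|\theta(r)-\theta(b)\|\le\|\Delta\|+\rho$ of $\theta(b)$.

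Apply (1) with $y=\theta(b)$ to all these gradients:
$$\langle\Delta,\theta(b)-u\rangle\ge\tau\Big(\varepsilon-\frac L2(\|\Delta\|+\rho)^2\Big).$$
Therefore
$$
\begin{aligned}
d(b)-d(a)&=-2\langle\Delta,\theta(b)-u\rangle-\|\Delta\|^2\\
&\le-2\tau\varepsilon+2L\tau\rho^2-(1-2L\tau)\|\Delta\|^2\\
&\le-\tau(2\varepsilon-2L\rho^2).
\end{aligned}\tag{13}
$$

*Summing.* If $\tau>1/(2L)$, use (12) together with $\rho^2\le2L\tau\rho^2$. If $\tau\le1/(2L)$ and $b<q$, use (13). In both cases, $d$ changes by at most $-\tau(2\varepsilon-3L\rho^2)$.

At most one excursion remains, the one ending at $q$. For it, (12) costs an additional $\rho^2$. Adding these bounds to (11) on the rest of $[p,q]$ proves (10). ∎

**The best point on the path.** Let $V_0=\min_{s\in[0,T]}F(\theta(s))$, and let $\rho=k\alpha M$. For either schedule, Lemma A.3 with $u=\theta^*$ gives
$$V_0-F^*\le\frac{D^2+\rho^2}{2\tau([0,T])}+\frac32L\rho^2.\tag{14}$$
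For a constant step size, the right side equals $B$. This proves the bound on $E_{\rm merge}$. Every point of the path is within $\alpha M/2$ of an iterate, and $F$ is $M$-Lipschitz. This proves the bound on $E_{\rm best}$.

**The last iterate.** Let $J=\lceil\log_2N\rceil$. For $0\le j\le J$, define
$$n_j=\lceil N/2^j\rceil,\qquad t_j=T-kn_j,\qquad V_j=\min_{s\in[t_j,T]}F(\theta(s)),$$
$$\tau_j=\tau([t_j,T]),\qquad \rho_j=k\alpha_{t_j}M.$$
Both schedules are non-increasing, so Lemma A.3 applies with $\rho_j$ from time $t_j$ onward. We claim that, for $j<J$,
$$V_{j+1}-V_j\le\frac{3\rho_j^2(1+L\tau_j)}{2\tau_{j+1}}.\tag{15}$$

Let $u=\theta(s)$ attain $V_j$, with $s\ge t_j$. If $s\ge t_{j+1}$, the left side of (15) is zero. Otherwise, let $p\le t_{j+1}$ be the first refresh time at or after $s$, so that $\|\theta_p-u\|\le\rho_j$.

Apply Lemma A.3 on $[p,t_{j+1}]$ with level $V_j$, and then on $[t_{j+1},T]$ with level $V_{j+1}$. The result is
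$$0\le3\rho_j^2+3L\rho_j^2\tau_j-2\tau_{j+1}(V_{j+1}-V_j),$$
which proves (15). Since $[t_J,T]$ is a single window, we also have
$$F(\theta_T)\le V_J+M\rho_J.\tag{16}$$

*Constant step size.* Here $\rho_j=\rho$ and $\tau_j=k\alpha n_j\le2\tau_{j+1}$. The right side of (15) is at most
$$\frac{3k\alpha M^2}{2n_{j+1}}+3L\rho^2.$$
We have $\sum_{j\le J}1/n_j\le4$. Summing (15) and adding (14) and (16) gives the last bound of Theorem 4.1.

*Linear decay.* Here
$$\rho_j=\frac{\rho\, n_j}N,\qquad \frac{k\alpha n_j^2}{2N}\le\tau_j\le\frac{k\alpha n_j^2}N .$$
Since $n_{j+1}\ge n_j/2$, the right side of (15) is at most
$$\frac{12k\alpha M^2}N+12L\rho^2\Big(\frac{n_j}N\Big)^2.$$
For $j<J$ we have $n_j/N\le2^{1-j}$. The sum over $j$ is therefore $O(k\alpha M^2J/N+L\rho^2)$.

Finally, $\tau([0,T])\ge\alpha T/2$, and both $\rho^2/(\alpha T)$ and $M\rho_J$ equal $k\alpha M^2/N$. Adding (14) and (16) proves Theorem 4.2. ∎
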